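\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\def\dd{\,\mathrm{d}}
\def\eps{\varepsilon}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cJ{\mathcal{J}}
\def\cN{\mathcal{N}}
\def\one{\mathbf{1}}
\def\Lp#1{\mathrm{L}^{#1}}
\def\Ho{\mathrm{H}^1}
\def\Lip{\mathrm{Lip}}
\def\Id{\mathrm{Id}}
\def\op{o_{\mathbb{P}}(1)}

\begin{document}

\title{Well-Posedness and Large Data Limits of Laplace Learning with Finitely Many Labels in Infinite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
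\maketitle

\begin{abstract}
Laplace learning extends a few labels to a large dataset by minimizing a Dirichlet energy on a graph. For Gaussian data in a Hilbert space, Zhong, Korolev and Thorpe found the pointwise limit of a normalized energy. They left open the convergence of minimizers, and whether any problem other than Lipschitz extension is well posed with finitely many labels. We show that a quadratic problem is well posed and that it is the large data limit of a reweighted Laplace learning problem. We also show that Laplace learning itself, once centered and rescaled, is asymptotic to a sum of Green's functions with poles at the labels. The results hold for every nondegenerate trace-class covariance and every log-Lipschitz density with respect to the Gaussian measure. They rest on a local limit theorem for the random walk on the data graph, which we prove down to the critical bandwidth.
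\end{abstract}

\section{Introduction}

In semi-supervised learning one is given feature vectors $x_1,\dots,x_n$, of which only the first $N$ carry labels $y_1,\dots,y_N\in\bbR$, and the task is to label the rest. Laplace learning~\cite{ZGL} joins the feature vectors by edges whose weights $W_{ij}$ decay on a length scale $\eps$. It then minimizes $\sum_{i,j}W_{ij}|u(x_i)-u(x_j)|^2$ subject to
\begin{equation}\label{eq:con}
u(x_k)=y_k\qquad\text{for }k=1,\dots,N.
\end{equation}
Since labels are expensive, the regime of most interest is $n\to\infty$ and $\eps\to0$ with $N$ fixed.

For data in $\bbR^d$, $d\geq2$, the minimizer in this regime flattens to a constant with spikes at the labels~\cite{NSZ,ST,CST}. Three remedies have been studied closely. One can replace the exponent $2$ by $p>d$~\cite{EA,ST}. One can strengthen the edges near the labels, either by a negative power of the distance~\cite{CS} or by the solution of a graph Poisson equation~\cite{MC}. Or one can replace the constraints by point sources. The last method is Poisson learning, which was derived heuristically in~\cite{CCTS} as the first correction to the constant limit of Laplace learning. Its convergence on bounded Euclidean domains was proved in~\cite{BCMHY}.

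Curves, images and solutions of differential equations are more naturally modeled as elements of a Hilbert space. Zhong, Korolev and Thorpe~\cite{ZKT} began the analysis of this case. For data drawn from a Gaussian measure $\mu$, they showed that the normalized energy
\begin{equation}\label{eq:En}
\cE_n(u)=\frac1{n^2\eps^2}\sum_{i,j=1}^n\frac{W_{ij}}{d_i}|u(x_i)-u(x_j)|^2,\qquad d_i=\frac1n\sum_{j=1}^nW_{ij},
\end{equation}
of a fixed smooth function tends to $\frac12\int\|\nabla u\|^2\dd\mu$ when first $n\to\infty$ and then $\eps\to0$. They closed with several questions. Is there a well-posed problem with finitely many labels, short of imposing a Lipschitz condition? How does regularity depend on the norm? Do constrained minimizers converge? Can $\mu$ be allowed to have a density with respect to a Gaussian measure?

The finite-dimensional arguments do not answer these questions. A ball of radius $r$ has measure $O(r^m)$ for every $m$, so neither a finite exponent nor a power weight prevents spikes. The Harnack inequality can fail for the limiting operator~\cite{BG}. The $\infty$-transport distance used in~\cite{GTS} to compare the sample with $\mu$ is infinite.

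We answer the questions through the Green's function $G_\tau$ of the limiting energy, with a screening parameter $\tau>0$. Although $G_\tau$ lies in no $\Lp q$ with $q>1$, it is finite and continuous off the diagonal. Weighting the Dirichlet energy by the square of $\sum_kG_\tau(x_k,\cdot)$ makes the constrained problem well posed, and its solution is
\[ u^*=\frac{\sum_ky_kG_\tau(x_k,\cdot)}{\sum_kG_\tau(x_k,\cdot)}. \]
We prove that the corresponding graph minimizers converge to $u^*$ in a joint limit $n\to\infty$, $\eps\to0$. We also prove the convergence of Poisson learning, and we show that it describes the minimizers of~\eqref{eq:En} to first order. Finally, the normalization in~\eqref{eq:En} turns out to be essential: without it, only two of the $N$ labels act as sources in the limit.

The central step is the convergence of the graph heat kernel in $\Lp1$. To prove it, we minimize freely over the value at the head of each edge, which bounds the energy below by a conditional variance. We add a small killing potential where the sample is irregular. Operator concentration then bounds all eigenvalues from below at once. This controls the Hilbert--Schmidt norm of the low-frequency part of the heat kernel, and together with pointwise convergence of the energy it forces the kernels to converge.

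Several ingredients have earlier sources. The reweighting is a screened version of that in~\cite{MC}, the quotient formula is a Doob transform~\cite{Doob}, and screened graph Green's functions are used to propagate labels in~\cite{MM}. Bendikov and Saloff-Coste~\cite{BSC} developed, for spaces such as the infinite torus, the principle that an on-diagonal bound $e^{o(1/t)}$ controls a heat kernel off the diagonal. Kernel matrices are compared with covariance operators in~\cite{RBD}, our truncation argument follows~\cite{BoGa}, and thresholds of order $\log n$ for Gaussian kernel sums appear in~\cite{BM}. To our knowledge, convergence of graph Green's functions, or of minimizers to a nonconstant limit with finitely many labels, has not previously been proved for infinite-dimensional data of this kind.

Section~\ref{sec:set} states the assumptions and results, and Section~\ref{sec:back} collects background material. Section~\ref{sec:cont} treats the continuum problem. Section~\ref{sec:asy} proves the local limit theorem, which is applied to minimizers in Section~\ref{sec:min}. Section~\ref{sec:conc} lists some remaining questions.

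\section{Setting and Main Results}\label{sec:set}

Our first two assumptions describe the data.

\begin{assumption}\label{a:X}
$X$ is a separable Hilbert space with norm $\|\cdot\|$ and orthonormal basis $\{e_i\}_{i=1}^\infty$. The reference measure is $\gamma=\cN(0,C_\gamma)$, where $C_\gamma e_i=\lambda_ie_i$, $\lambda_1\geq\lambda_2\geq\dots>0$ and $\sum_i\lambda_i<\infty$.
\end{assumption}

\begin{assumption}\label{a:mu}
The feature vectors $x_1,x_2,\dots$ are i.i.d.\ with law $\mu=\rho\gamma$, where $\rho=e^{-\Phi}$ and $\Phi:X\to\bbR$ is Lipschitz.
\end{assumption}

\begin{remark}
The fractional norms $\|x\|_{X^\alpha}^2=\sum_i\lambda_i^\alpha\langle x,e_i\rangle^2$ of~\cite{ZKT} are included by taking $X^\alpha$ as the feature space, which replaces $\lambda_i$ by $\lambda_i^{1+\alpha}$. The only restriction on $\alpha$ is $\sum_i\lambda_i^{1+\alpha}<\infty$, and without it distinct samples are almost surely at infinite distance. A nonzero mean is removed by translation. Assumption~\ref{a:mu} covers finite mixtures of the measures $\cN(m_j,C_\gamma)$ with $m_j\in C_\gamma X$, such as the shifted white noise in the experiments of~\cite{ZKT}.
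\end{remark}

We write $x^{(i)}=\langle x,e_i\rangle$. Let $\cF$ be the space of functions of finitely many coordinates that are smooth and bounded together with all their derivatives. Let $\Ho(\mu)$ be its closure in the norm $(\int u^2+\|\nabla u\|^2\dd\mu)^{1/2}$. We denote by $L$ the nonnegative self-adjoint operator on $\Lp2(\mu)$ with quadratic form
\[ \cE(u)=\frac12\int_X\|\nabla u\|^2\dd\mu,\qquad u\in\Ho(\mu). \]

\begin{theorem}[Regularity]\label{thm:green}
Under Assumptions~\ref{a:X} and~\ref{a:mu}, $e^{-tL}$ has a kernel $p_t(x,y)$ with respect to $\mu$ that is continuous on $(0,\infty)\times X\times X$. The Green's functions
\[ G_\tau=\int_0^\infty e^{-\tau t}p_t\dd t\quad(\tau>0),\qquad G_0=\int_0^\infty(p_t-1)\dd t \]
are continuous from $X\times X$ to $(-\infty,+\infty]$ and are infinite exactly on the diagonal. For $\tau>0$ and $x\in X$, the function $G_\tau(x,\cdot)$ is positive and has integral $1/\tau$, but it belongs to no $\Lp q(\mu)$ with $q>1$.
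\end{theorem}

Fix $\tau>0$, labels $y_1,\dots,y_N\in\bbR$ and distinct points $z_1,\dots,z_N\in X$. Define
\begin{equation}\label{eq:J}
\Gamma=\sum_{k=1}^NG_\tau(z_k,\cdot),\qquad u^*=\frac1\Gamma\sum_{k=1}^Ny_kG_\tau(z_k,\cdot),\qquad\cJ(w)=\frac12\int_X\|\nabla w\|^2\,\Gamma^2\dd\mu.
\end{equation}
By Theorem~\ref{thm:green}, $u^*$ extends continuously to $X$ with $u^*(z_k)=y_k$.

\begin{theorem}[Well-Posedness]\label{thm:wp}
Under Assumptions~\ref{a:X} and~\ref{a:mu}, $u^*$ is the unique minimizer of $\cJ$ among the bounded continuous $w\in\Ho(\mu)$ with $w(z_k)=y_k$ for all $k$. Its energy is
\[ \cJ(u^*)=\sum_{k<l}G_\tau(z_k,z_l)(y_k-y_l)^2. \]
Every competitor $w$ satisfies, for each $k$,
\[ \tau\Big(\int_X|w-u^*|\,G_\tau(z_k,\cdot)\dd\mu\Big)^2\leq\cJ(w-u^*)=\cJ(w)-\cJ(u^*). \]
\end{theorem}

\begin{remark}
For all $1\leq p<\infty$ and $a\geq0$, the constrained infimum of $\int\|\nabla w\|^p\,\mathrm{dist}(x,\{z_k\})^{-a}\dd\mu$ is zero. Indeed, cutting off between distance $r$ and $2r$ from the labels costs $O(r^{m-p-a})$ for every $m$. So the weight in~\eqref{eq:J} cannot be replaced by any power of the distance.
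\end{remark}

We now turn to the graph. Its bandwidth is measured by
\begin{equation}\label{eq:Lambda}
\Lambda(\eps)=\frac12\sum_{i=1}^\infty\big(r_i-\log(1-r_i)\big),\qquad r_i=\frac{2\lambda_i}{2\lambda_i+\eps^2}.
\end{equation}

\begin{assumption}\label{a:W}
The weights are $W_{ij}=W(x_i,x_j)$, where $W(x,y)=e^{-\|x-y\|^2/\eps^2}$ and $\eps=\eps_n\to0$.
\end{assumption}

\begin{assumption}\label{a:eps}
$\limsup_{n\to\infty}\Lambda(\eps_n)/\log n<1$.
\end{assumption}

For the Brownian bridge in $\Lp2([0,1])$ we have $\lambda_i=(\pi i)^{-2}$ and $\Lambda(\eps)\sim3\sqrt2/(4\eps)$. In that case Assumption~\ref{a:eps} reads $\liminf\eps_n\log n>3\sqrt2/4$.

Let $\mu_n$ be the empirical measure, and let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the inner product and norm of $\Lp2(\mu_n)$. With $P_{ij}=W_{ij}/(nd_i)$ and $u_i=u(x_i)$, the energy~\eqref{eq:En} is $\langle L_nu,u\rangle_n$, where
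\[ (L_nu)_i=\frac1{\eps^2}\sum_{j=1}^n(P_{ij}+P_{ji})(u_i-u_j). \]
The graph heat kernel and Green's function are
\[ p^n_t(x_i,x_j)=n(e^{-tL_n})_{ij},\qquad G^n_\tau(x_i,x_j)=n\big((L_n+\tau)^{-1}\big)_{ij}. \]

\begin{theorem}[Local Limit Theorem]\label{thm:llt}
Under Assumptions~\ref{a:X}--\ref{a:eps}, for all $t,\tau>0$,
\[ \bbE\big|p^n_t(x_1,x_2)-p_t(x_1,x_2)\big|\to0\qquad\text{and}\qquad\bbE\big|G^n_\tau(x_1,x_2)-G_\tau(x_1,x_2)\big|\to0. \]
If Assumption~\ref{a:eps} is replaced by $\liminf\Lambda(\eps_n)/\log n>1$, then $\bbE p^n_t(x_1,x_2)\to0$ and $\bbE G^n_\tau(x_1,x_2)\to0$, so both conclusions fail.
\end{theorem}

To state our main result, let $\Gamma_n=\sum_{k\leq N}G^n_\tau(x_k,\cdot)$ and define the reweighted energy
\[ \cJ_n(u)=\frac1{n\eps^2}\sum_{i,j=1}^nP_{ij}\,\Gamma_n(x_i)\Gamma_n(x_j)\,|u_i-u_j|^2. \]
It is computed from the sample alone. We also set
\[ \theta_i=1+\sum_{j=1}^nP_{ji},\qquad\bar y_n=\frac{\sum_{k\leq N}\theta_ky_k}{\sum_{k\leq N}\theta_k},\qquad\bar y=\frac1N\sum_{k\leq N}y_k. \]
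We write $w_n\simeq w_n'$ if $\frac1n\sum_{i>N}\min\{1,|w_n(x_i)-w_n'(x_i)|\}\to0$ in probability.

\begin{theorem}[Convergence of Minimizers]\label{thm:main}
Let Assumptions~\ref{a:X}--\ref{a:eps} hold, and fix $N$, $y_1,\dots,y_N$ and $\tau>0$.
\begin{enumerate}
\item[(i)] Let $u_n^*$ minimize $\cJ_n$ subject to~\eqref{eq:con}, and define $u^*$ and $\cJ$ with $z_k=x_k$. Then $\bbE\|u_n^*-u^*\|_n^2\to0$, and $\cJ_n(u_n^*)\to\cJ(u^*)$ in probability.
\item[(ii)] Let $w_n$ solve the Poisson learning equation $L_nw_n=n\sum_k(y_k-\bar y)\one_{x_k}$. There are random constants $c_n$ such that $w_n-c_n\simeq\sum_k(y_k-\bar y)G_0(x_k,\cdot)$.
\item[(iii)] Let $u_n$ minimize $\cE_n$ subject to~\eqref{eq:con}. There are random constants $c_n$, with $c_n-\bar y_n\to0$ in probability, such that
\[ n\eps_n^2\,(u_n-c_n)\simeq\sum_{k=1}^N\theta_k(y_k-\bar y_n)\,G_0(x_k,\cdot). \]
\item[(iv)] Suppose that $\#\{i:\eps_n^2\leq\lambda_i\leq C_0\eps_n^2\}\to\infty$ for some $C_0$, as holds whenever $\lambda_i\asymp i^{-a}$. Then $\theta_k\to1$ in probability, so the limits in (ii) and (iii) coincide.
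\end{enumerate}
\end{theorem}

\begin{remark}
The average of $\theta_i$ over all vertices is exactly $2$. In case (iv), therefore, almost all of the incoming weight $\sum_jP_{ji}$ is carried by a vanishing fraction of the vertices. The neighbors of a typical sample are atypical, and the proofs cannot treat the degree as locally constant.
\end{remark}

In part (iii) all labels enter with comparable weights. This is false for the unnormalized energy.

\begin{proposition}[Unnormalized Energy]\label{prop:un}
Let Assumptions~\ref{a:X}--\ref{a:eps} hold with $\mu=\gamma$, and suppose that the $y_k$ are not all equal. Let $\hat u_n$ minimize $\sum_{i,j}W_{ij}|u_i-u_j|^2$ subject to~\eqref{eq:con}, and let $I_k=\sum_jW_{kj}(y_k-\hat u_n(x_j))$ be its source at $x_k$. Let $k_1$ maximize $d_k$ over $k\leq N$, and let $k_2$ maximize $d_k$ over the $k\leq N$ with $y_k\neq y_{k_1}$. Then, in probability,
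\[ \|\hat u_n-y_{k_1}\|_n\to0\qquad\text{and}\qquad\frac1{|I_{k_2}|}\sum_{k\neq k_1,k_2}|I_k|\to0. \]
\end{proposition}

\section{Background Material}\label{sec:back}

Constants $C,c>0$ may change from line to line but never depend on $n$ or on $\eps\leq1$. We write $\op$ for a quantity that tends to zero in probability.

\subsection{Gaussian Distributions}

The standard facts used here can be found in~\cite{Bog}. If $Z$ is a Gaussian vector in $X$ whose covariance has operator norm at most $s$, and $f$ is Lipschitz, then
\begin{equation}\label{eq:conc}
\bbE e^{a(f(Z)-\bbE f(Z))}\leq e^{a^2s\Lip(f)^2/2}\qquad(a\in\bbR).
\end{equation}
In particular, $\rho$ and $1/\rho$ have all moments under $\gamma$, and $\mu(E)\leq C\gamma(E)^{1/2}$ for Borel sets $E$. If $s\leq\eps^2$, then~\eqref{eq:conc} also gives
\begin{equation}\label{eq:ratio}
\bbE\Big|\Big(\frac{e^{f(Z)}}{\bbE e^{f(Z)}}\Big)^a-1\Big|^q\leq C\eps^q\qquad(a\in\bbR,\ q\geq1),
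\end{equation}
where $C$ depends only on $a$, $q$ and $\Lip(f)$.

When $\mu=\gamma$, the operator $L$ is the Ornstein--Uhlenbeck operator. It is diagonal in the basis of Hermite polynomials, and the multi-index $(m_i)$ has eigenvalue $\sum_im_i/(2\lambda_i)$. We list these eigenvalues as $0=\omega_1<\omega_2\leq\cdots$. They satisfy
\begin{equation}\label{eq:trace}
\sum_ke^{-t\omega_k}=\prod_i(1-e^{-t/(2\lambda_i)})^{-1}<\infty\qquad(t>0).
\end{equation}

Conditioning $\Phi$ on finitely many coordinates and mollifying gives smooth cylindrical functions $\Phi_j$ with $\Lip(\Phi_j)\leq\Lip(\Phi)$. Along a subsequence, $\Phi_j\to\Phi$ almost everywhere and $\nabla\Phi_j$ converges almost everywhere to a bounded field $\nabla\Phi$. The unitary map $u\mapsto v=\sqrt\rho\,u$ from $\Lp2(\mu)$ to $\Lp2(\gamma)$ satisfies
\[ \sqrt\rho\,\nabla u=\nabla v+\tfrac12v\nabla\Phi, \]
and so restricts to an isomorphism from $\Ho(\mu)$ to $\Ho(\gamma)$. It is onto because, for $v\in\cF$, the function $v/\sqrt\rho$ and its gradient can be approximated in $\Lp4(\gamma)$ from $\cF$.

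By the min--max principle, $L$ has an orthonormal eigenbasis $\varphi_k$ with eigenvalues $\sigma_k\geq\omega_k/2-C$. Functions with zero gradient are constant, by the Gaussian Poincar\'e inequality in $\Lp1$. Hence $0=\sigma_1<\sigma_2\leq\cdots$.

The Ornstein--Uhlenbeck semigroup is $U_tf(x)=\bbE f(Z^x_t)$, where $Z_t^x$ has independent Gaussian coordinates with means $e^{-t/(2\lambda_i)}x^{(i)}$ and variances $\lambda_i(1-e^{-t/\lambda_i})\leq t$. Put
\[ \Theta_t(x)=\sum_i\Big(-\log(1-e^{-t/\lambda_i})+\lambda_i^{-1}e^{-t/\lambda_i}|x^{(i)}|^2\Big). \]

\begin{lemma}\label{lem:OU}
Let Assumption~\ref{a:X} hold, and let $x\in X$ and $r>0$.
\begin{enumerate}
\item[(i)] $\Lip(U_tf)\leq t^{-1/2}\|f\|_\infty$ for bounded Borel $f$.
\item[(ii)] The law of $Z_t^x$ has a density with respect to $\gamma$, whose $\Lp q(\gamma)$ norm is at most $e^{q\Theta_t(x)}$ for every $q>1$.
\item[(iii)] $\Theta_t$ is bounded on bounded sets, and $t\Theta_t(x')\leq2\|x'-x\|^2+o(1)$ as $t\to0$, uniformly in $x'$.
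\item[(iv)] For small $t$, $\bbP(\|Z_t^{x'}-x\|>r)\leq e^{-r^2/(8t)}$ whenever $\|x'-x\|\leq r/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the Cameron--Martin formula, because $\lambda_i(e^{t/\lambda_i}-1)\geq t$.

For (ii), let $0<a<1$ and $b=1+(q-1)a^2\geq1$. The density of $\cN(ag,1-a^2)$ with respect to $\cN(0,1)$ has $q$th moment
\[ (1-a^2)^{-(q-1)/2}\,b^{-1/2}\exp\big(q(q-1)a^2g^2/(2b)\big). \]
Take $a^2=e^{-t/\lambda_i}$ and $g=x^{(i)}/\sqrt{\lambda_i}$. The partial products of the one-dimensional densities form a martingale that obeys the stated bound, and its limit is the required density.

For (iii), write $t\Theta_t(x)=\sum_i\big(\lambda_i\phi_1(t/\lambda_i)+|x^{(i)}|^2\phi_2(t/\lambda_i)\big)$, with $\phi_1(s)=-s\log(1-e^{-s})$ and $\phi_2(s)=se^{-s}$. Both functions take values in $[0,1]$ and vanish as $s\to0$. This gives the boundedness, the limit $t\Theta_t(x)\to0$, and the inequality $t\Theta_t(x')\leq2t\Theta_t(x)+2\|x'-x\|^2$.

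For (iv), we have $\bbE\|Z_t^{x'}-x\|\leq r/4+\bbE\|Z_t^x-x\|\leq r/2$ for small $t$. Now apply~\eqref{eq:conc}.
\end{proof}

\subsection{Technical Preliminary Results}\label{sub:tech}

Let $Re_i=r_ie_i$, with $r_i$ as in~\eqref{eq:Lambda}. The conjugacy computation in~\cite[Section 3.2]{ZKT}, which completes the square in each coordinate, gives
\begin{equation}\label{eq:dgamma}
d^\gamma(x):=\int_XW(x,y)\dd\gamma(y)=\exp\Big(-\Lambda(\eps)-\frac12\sum_ir_i\big(\lambda_i^{-1}|x^{(i)}|^2-1\big)\Big),
\end{equation}
and shows that $W(x,\cdot)\gamma/d^\gamma(x)=\cN(Rx,\eps^2R/2)$.

Let $\xi\sim\gamma$ and, given $\xi$, let $\zeta\sim\cN(R\xi,\eps^2R/2)$. Put $\beta_i=1-r_i+r_i^2\in[r_i,1]$. Then $\zeta^{(i)}$ has variance $\lambda_i\beta_i$, and its squared correlation with $\xi^{(i)}$ is $r_i^2/\beta_i\leq r_i$. Given $\zeta$, the vector $\xi$ has independent Gaussian coordinates with variances
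\[ s_i=\frac{\eps^2r_i}{2\beta_i}\leq\frac{\eps^2}2. \]
Also, $\bbE\|\xi-\zeta\|^2\leq2\sum_i\lambda_i(1-r_i)\to0$ as $\eps\to0$.

Let $\bar\rho(x)=\bbE[\rho(\zeta)\mid\xi=x]$. Then $\Lip(\log\bar\rho)\leq\Lip(\Phi)$ and $|\log\bar\rho(x)|\leq C(1+\|x\|)$. We define
\[ d(x)=\int_XW(x,y)\dd\mu(y)=d^\gamma(x)\bar\rho(x),\qquad K(x,y)=\frac{W(x,y)}{d(x)},\qquad h(y)=\int_XK(x,y)\dd\mu(x). \]
The probability measure $\pi=K\,(\mu\otimes\mu)$ has marginals $\mu$ and $\nu=h\mu$. Its density with respect to the law of $(\xi,\zeta)$ is $\rho(\xi)\chi$, where $\chi=\rho(\zeta)/\bar\rho(\xi)$. By~\eqref{eq:ratio},
\begin{equation}\label{eq:chi}
\bbE\big[|\chi^a-1|^q\mid\xi\big]\leq C\eps^q\qquad(a\in\bbR,\ q\geq1).
\end{equation}

The next lemma explains the role of $\Lambda$.

\begin{lemma}\label{lem:deg}
Under Assumptions~\ref{a:X}--\ref{a:eps} we have $\eps^{-1}=n^{o(1)}$, and there is $\delta\in(0,1)$ such that
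\[ A=\{x:d(x)\geq n^{\delta-1}\}\qquad\text{satisfies}\qquad\mu(A^c)\leq n^{-\delta} \]
for large $n$. If instead $\liminf\Lambda(\eps_n)/\log n>1$, then $nd(x_1)/\eps^2\to0$ in probability.
\end{lemma}

\begin{proof}
For every $m$ we have $\Lambda(\eps)\geq m\log(1/\eps)-C_m$, so $\eps^{-1}=e^{o(\Lambda)}$. Note that $\sum_ir_i^2\leq\Lambda$. For a standard Gaussian $g$ and $|b|\leq1/2$ we have $\bbE e^{b(g^2-1)/2}\leq e^{b^2/2}$. Hence~\eqref{eq:dgamma} and the Cauchy--Schwarz inequality give
\[ \int_Xd^{-a}\dd\mu\leq Ce^{(a+a^2)\Lambda}\qquad(|a|\leq1/4). \]
Suppose $\Lambda\leq(1-2\kappa)\log n$ with $0<\kappa\leq1/4$. Taking $a=\kappa$ gives $\mu(A^c)\leq Cn^{-\kappa(\kappa-\delta)}$, which suffices for small $\delta$. Suppose instead that $\log n\leq(1-2\kappa)\Lambda$. Taking $a=-\kappa$ gives $\int(nd/\eps^2)^\kappa\dd\mu\leq C\eps^{-2\kappa}e^{-\kappa^2\Lambda}\to0$.
\end{proof}

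We also use the following form of the matrix Bernstein inequality.

\begin{lemma}\label{lem:bern}
Let $z_1,\dots,z_m$ be i.i.d.\ vectors in a separable Hilbert space, with $\|z_1\|^2\leq M$ for some $M\geq1$. Suppose that $\Sigma=\bbE[z_1\otimes z_1]$ has norm at most $2$, and let $\eta\in(0,1]$. Then $\frac1m\sum_jz_j\otimes z_j\leq\Sigma+\eta\,\Id$ with probability at least $1-CMe^{-cm\eta^2/M}$, where $C$ and $c$ are absolute constants.
\end{lemma}

In finite dimensions this is~\cite[Theorem 7.7.1]{Tropp}, applied with the variance bound $\frac Mm(\Sigma+e\otimes e)$ for a unit vector $e$. That bound has norm between $M/m$ and $3M/m$ and intrinsic dimension at most $M+1$. The general case follows by finite-dimensional projection.

\section{Regularity of the Continuum Problem}\label{sec:cont}

\subsection{The Green's Function}

We first compare $e^{-tL}$ with the Ornstein--Uhlenbeck semigroup.

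\begin{lemma}\label{lem:gir}
For bounded Borel $f$ and $0<t\leq1$, almost everywhere,
\begin{equation}\label{eq:gir}
|e^{-tL}f|\leq C\big(U_t|f|^{5/4}\big)^{4/5},\qquad|e^{-tL}f-U_tf|\leq C\sqrt t\,\|f\|_\infty.
\end{equation}
\end{lemma}

\begin{proof}
First replace $\Phi$ by $\Phi_j$. The semigroup is then that of the Ornstein--Uhlenbeck process with the additional bounded drift $-\frac12\nabla\Phi_j$ in finitely many coordinates. By Girsanov's theorem its value at $x$ is $\bbE[\mathcal M_tf(Z_t^x)]$, where $\bbE\mathcal M_t=1$ and $\bbE\mathcal M_t^q\leq e^{q^2\Lip(\Phi)^2t}$ for $q\geq1$. H\"older's inequality gives the first bound, and $\bbE|\mathcal M_t-1|\leq(\bbE\mathcal M_t^2-1)^{1/2}$ gives the second.

To pass to the limit, transfer the forms to $\Lp2(\gamma)$, where they become $\frac12\int\|\nabla v+\frac12v\nabla\Phi_j\|^2\dd\gamma$. After adding $\int v^2\dd\gamma$ they are uniformly coercive on $\Ho(\gamma)$. The associated operators from $\Ho(\gamma)$ to its dual converge strongly, by dominated convergence. So the resolvents, and hence the semigroups, converge strongly. Since $e^{-\Phi_j/2}f\to e^{-\Phi/2}f$ in $\Lp2(\gamma)$, both bounds pass to the limit.
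\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:green}]
\emph{Construction of the kernel.} Let $f$ be bounded and $s\leq t\leq1$. By~\eqref{eq:gir}, $e^{-tL}f$ is within $C\sqrt s\|f\|_\infty$ of $U_se^{-(t-s)L}f$, whose Lipschitz constant is at most $s^{-1/2}\|f\|_\infty$. Since $\gamma$ has full support, these functions converge uniformly as $s\to0$. The limit is a continuous version $Q_tf$ of $e^{-tL}f$, and
\begin{equation}\label{eq:mod}
|Q_tf(x)-Q_tf(x')|\leq C\big(\sqrt s+\|x-x'\|/\sqrt s\big)\|f\|_\infty\qquad(s\leq t).
\end{equation}
For this version~\eqref{eq:gir} holds everywhere. In particular, $Q_tf(x)\to f(x)$ as $t\to0$ if $f$ is bounded and continuous.

The first bound in~\eqref{eq:gir}, Lemma~\ref{lem:OU}(ii) and H\"older's inequality give $|Q_tf(x)|\leq Ce^{C\Theta_t(x)}\|f\|_{\Lp{3/2}(\mu)}$. Hence $Q_tf(x)=\int fp_t^x\dd\mu$ for a probability density $p_t^x$ with
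\begin{equation}\label{eq:L3}
\|p_t^x\|_{\Lp3(\mu)}\leq Ce^{C\Theta_t(x)}\qquad(t\leq1).
\end{equation}
The map $x\mapsto p_t^x$ is continuous in $\Lp1(\mu)$ by~\eqref{eq:mod}, and so in $\Lp2(\mu)$ by~\eqref{eq:L3}. We have $p^x_{t+s}=e^{-sL}p_t^x$. Therefore
\[ p_t(x,y):=\langle e^{-(t-2s)L}p_s^x,p_s^y\rangle_{\Lp2(\mu)},\qquad0<s\leq\min\{1,t/2\}, \]
does not depend on $s$. It is a continuous, symmetric and nonnegative kernel of $e^{-tL}$, and
\begin{equation}\label{eq:long}
|p_t(x,y)-1|\leq e^{-\sigma_2(t-2s)}\|p_s^x\|_{\Lp2(\mu)}\|p_s^y\|_{\Lp2(\mu)}.
\end{equation}
It follows that $G_\tau>0$ and $\int G_\tau(x,\cdot)\dd\mu=1/\tau$ for $\tau>0$.

\emph{Off the diagonal.} Let $x\neq y$ and $r=\|x-y\|/3$. Suppose that $\|x'-x\|$ and $\|y'-y\|$ are at most $r'\leq r/4$. With $E=\{z:\|z-x\|>r\}$, H\"older's inequality gives
\[ \int_Ep_t^{x'}p_t^{y'}\dd\mu\leq\big(Q_t\one_E(x')\big)^{1/4}\|p_t^{x'}\|_{\Lp3(\mu)}^{3/4}\|p_t^{y'}\|_{\Lp2(\mu)}. \]
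On $E^c$ we have $\|z-y\|>r$, and the symmetric estimate applies. By~\eqref{eq:gir}, \eqref{eq:L3} and Lemma~\ref{lem:OU}(iii)--(iv),
\[ p_{2t}(x',y')\leq C\exp\Big(\frac{-cr^2+Cr'^2+o(1)}t\Big)\qquad\text{as }t\to0. \]
For small $r'$ this is bounded, uniformly in $x'$ and $y'$. Together with~\eqref{eq:long} and dominated convergence, it shows that $G_\tau$ is finite and continuous at $(x,y)$ for every $\tau\geq0$.

\emph{On the diagonal.} Fix $x$ and $m$, and let $E_t=\{z:|z^{(i)}-x^{(i)}|\leq a\sqrt t\text{ for }i\leq m\}$. For large $a$ and small $t$ we have $U_s\one_{E_t}(x)\geq3/4$ for all $s\leq t$, and so $Q_s\one_{E_t}(x)\geq1/2$. On the other hand, $\mu(E_t)\leq C\gamma(E_t)^{1/2}\leq Ct^{m/4}$. Hence
\[ p_{2t}(x,x)=\|p_t^x\|^2_{\Lp2(\mu)}\geq ct^{-m/4},\qquad\int_{E_t}G_\tau(x,\cdot)\dd\mu\geq ct\quad(\tau>0). \]
The first bound, with $m=4$, gives $G_\tau(x,x)=+\infty$ for all $\tau\geq0$. Fatou's lemma on $t\leq1$ and~\eqref{eq:long} then give continuity at $(x,x)$. If $G_\tau(x,\cdot)\in\Lp q(\mu)$ with $q>1$, the second bound gives $ct\leq Ct^{m(1-1/q)/4}$ for small $t$. This is false for large $m$.
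\end{proof}

\subsection{The Constrained Problem}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
For $s>0$ set
\[ f_k^s=e^{-\tau s}p_s(z_k,\cdot),\qquad G_k^s=\int_s^\infty e^{-\tau t}p_t(z_k,\cdot)\dd t. \]
Then $(L+\tau)G_k^s=f_k^s$ in $\Lp2(\mu)$. The functions $G_k^s$ are positive and continuous, and they increase to $G_\tau(z_k,\cdot)$ as $s\to0$. Testing the equation with $1/(G_k^s+\kappa)$ and letting $\kappa\downarrow0$ gives
\begin{equation}\label{eq:log}
\frac12\int_X\frac{\|\nabla G_k^s\|^2}{(G_k^s)^2}\dd\mu\leq\tau.
\end{equation}

Let $\Gamma^s=\sum_kG_k^s$, $v^s=\sum_ky_kG_k^s$ and $u^s=v^s/\Gamma^s$. The chain rule, applied first with $G_k^s+\kappa$ in place of $G_k^s$, shows that $u^s\in\Ho(\mu)$ and $\|\nabla u^s\|\leq C\sum_k\|\nabla G_k^s\|/G_k^s$. So the $u^s$ are bounded in $\Ho(\mu)$. They converge boundedly to $u^*$. Hence $u^*\in\Ho(\mu)$ and $\nabla u^s\rightharpoonup\nabla u^*$.

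Suppose that $\phi\in\Ho(\mu)$ is bounded and $\Gamma^s\nabla\phi$ is square integrable. Then $\phi G_k^s\in\Ho(\mu)$ by truncation, and
\begin{equation}\label{eq:doob}
\frac12\int_X\langle\nabla u^s,\nabla\phi\rangle(\Gamma^s)^2\dd\mu=\cE(v^s,\phi\Gamma^s)-\cE(\Gamma^s,\phi v^s)=\sum_{k\neq l}(y_k-y_l)\int_X\phi f_k^sG_l^s\dd\mu.
\end{equation}
For $k\neq l$, the semigroup property gives $\int f_k^sG_l^s\dd\mu=G_l^{2s}(z_k)\uparrow G_\tau(z_k,z_l)<\infty$. Taking $\phi=u^s$ shows that $\Gamma^s\nabla u^s$ is bounded in $\Lp2(\mu;X)$. Testing against fields supported where $\Gamma$ is bounded identifies its weak limit as $\Gamma\nabla u^*$. In particular, $\cJ(u^*)<\infty$.

We next show that $\int\phi f_k^sG_l^s\dd\mu\to\phi(z_k)G_\tau(z_k,z_l)$ for bounded continuous $\phi$. We may assume $0\leq\phi\leq1$. For fixed $s_0,M>0$ and $s\leq s_0$, we have $G_l^s\geq\min\{G_l^{s_0},M\}$. So the lower limit is at least $\phi(z_k)\min\{G_l^{s_0}(z_k),M\}$. Letting $s_0\to0$ and $M\to\infty$ gives the lower bound. The same bound for $1-\phi$, together with the convergence of the total mass, gives the upper bound.

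Now let $\phi\in\Ho(\mu)$ be bounded and continuous with $\cJ(\phi)<\infty$. Then $\Gamma^s\nabla\phi\to\Gamma\nabla\phi$ strongly, and~\eqref{eq:doob} yields
\[ \frac12\int_X\langle\nabla u^*,\nabla\phi\rangle\,\Gamma^2\dd\mu=\sum_{k<l}G_\tau(z_k,z_l)(y_k-y_l)\big(\phi(z_k)-\phi(z_l)\big). \]
The choice $\phi=u^*$ gives the value of $\cJ(u^*)$. For a competitor $w$ of finite energy, the choice $\phi=w-u^*$ gives $\cJ(w)=\cJ(u^*)+\cJ(\phi)$. Finally, test $(L+\tau)G_k^s=f_k^s$ with $|\phi|$ and use~\eqref{eq:log}:
\[ \tau\int_X|\phi|\,G_k^s\dd\mu\leq\int_X|\phi|f_k^s\dd\mu+\sqrt{\tau\cJ(\phi)}. \]
The first term on the right tends to $|\phi(z_k)|=0$. This proves the stability estimate, and with it uniqueness.
\end{proof}

\section{Asymptotics of Discrete and Nonlocal Functionals}\label{sec:asy}

We pass from the graph to the continuum through the nonlocal functional
\[ F_\eps(u)=\frac1{\eps^2}\min_{g\in\Lp2(\nu)}\int|u(x)-g(y)|^2\dd\pi(x,y)=\frac{\|u\|^2_{\Lp2(\mu)}-\|Tu\|_{\Lp2(\mu)}^2}{\eps^2}. \]
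Here $Tu(y)=h(y)^{-1/2}\int K(x,y)u(x)\dd\mu(x)$ is a contraction on $\Lp2(\mu)$. Let $\sigma_1^\eps\leq\sigma_2^\eps\leq\cdots$ be the min--max values of $F_\eps$. If $\varsigma_k$ denotes the $k$th singular value, defined by the max--min formula, then $\varsigma_k(T)^2=1-\eps^2\sigma_k^\eps$.

\subsection{Large Data Estimates}

Let $\delta$ and $A$ be as in Lemma~\ref{lem:deg}, and put $M=n^{1-\delta}$ and $\eta=n^{-\delta/4}$. Then $K(x,y)\leq M$ for $x\in A$, and $\sqrt\eta/\eps^2\to0$.

\begin{proposition}\label{prop:disc}
Let Assumptions~\ref{a:X}--\ref{a:eps} hold. For large $n$ there are an event $\cG_n$, with $\bbP(\cG_n^c)\leq e^{-n^c}$, and a random potential $V\geq0$ on the vertices, with $\bbE\langle V,1\rangle_n\to0$, such that on $\cG_n$:
\begin{enumerate}
\item[(a)] $|d_i/d(x_i)-1|\leq\eta$ whenever $x_i\in A$;
\item[(b)] the eigenvalues $\sigma_1^n\leq\dots\leq\sigma_n^n$ of $L_n+V$ satisfy $\sigma_k^n\geq\sigma_k^\eps-C\sqrt\eta/\eps^2$ for all $k\leq n$.
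\end{enumerate}
Moreover, $\cE_n(f)=\eps^{-2}\int|f(x)-f(y)|^2\dd\pi+\op$ for every $f\in\cF$.
\end{proposition}

\begin{proof}
\emph{Step 1: row and column sums.} Let $h_A(y)=\int_AK(x,y)\dd\mu(x)$ and
\[ B=\{y:\eta\leq h(y)<\infty,\ h_A(y)\geq(1-\eta)h(y)\}. \]
Since $\int(h-h_A)\dd\mu=\mu(A^c)$, we have $\nu(B^c)\leq\eta+\mu(A^c)/\eta\leq2\eta$.

Divide $\{1,\dots,n\}$ into $\lceil1/\eta\rceil$ blocks $J_l$ whose sizes differ by at most one. We apply the multiplicative Chernoff bound conditionally on one sample, and take a union bound. Outside an event of probability $Cne^{-c\eta^3n^\delta}$, this gives (a) and
\begin{equation}\label{eq:col}
(1-4\eta)h(x_j)\leq\frac1n\sum_{i\notin J_l}\one_A(x_i)K(x_i,x_j)\leq2h(x_j)\qquad\text{if }j\in J_l\text{ and }x_j\in B.
\end{equation}
Indeed, for (a) the summands $W_{ij}$ lie in $[0,1]$ and have total mean at least $n^\delta/2$. For~\eqref{eq:col} they lie in $[0,M]$ and have total mean at least $n\eta/2$.

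\emph{Step 2: operator concentration.} Let $\hat K(x,y)=\one_A(x)\one_B(y)K(x,y)/\sqrt{h(y)}$. Define $S:\Lp2(\mu_n)\to\Lp2(\mu)$ by $Su=\frac1n\sum_iu_i\hat K(x_i,\cdot)$. Then $SS^*=\frac1n\sum_i\hat K(x_i,\cdot)\otimes\hat K(x_i,\cdot)$, and $\|\hat K(x,\cdot)\|_{\Lp2(\mu)}^2\leq M/\eta$. The mean of $SS^*$ is $\hat T\hat T^*$, where $\hat T=\one_BT\one_A$. By Lemma~\ref{lem:bern},
\begin{equation}\label{eq:S}
\varsigma_k(S)^2\leq\varsigma_k(T)^2+\eta\quad\text{for all }k,\qquad\text{and so}\quad\|S\|^2\leq2.
\end{equation}

Next fix $l$, condition on $\{x_i\}_{i\notin J_l}$, and write $u^l=u\one_{J_l^c}$. For $j\in J_l$, the vectors $z_j=(\hat K(x_i,x_j)\one_{i\notin J_l})_{i\leq n}$ are conditionally i.i.d., and $\langle z_j,u\rangle_n=Su^l(x_j)$. Their second moment is the quadratic form $\|Su^l\|^2_{\Lp2(\mu)}$. Its norm is determined by the conditioning and is at most $2$ when~\eqref{eq:S} holds. Apply Lemma~\ref{lem:bern} to $z_j\one_{\{\|z_j\|_n^2\leq2M\}}$. The truncation can only decrease the second moment, and it changes no $z_j$ when~\eqref{eq:col} holds. We obtain
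\begin{equation}\label{eq:block}
\frac1{|J_l|}\sum_{j\in J_l}|Su^l(x_j)|^2\leq\|Su^l\|_{\Lp2(\mu)}^2+\eta\|u\|_n^2\qquad\text{for all }u\text{ and }l.
\end{equation}
Let $\cG_n$ be the event on which (a) and~\eqref{eq:col}--\eqref{eq:block} hold. Then $\bbP(\cG_n^c)\leq Cn^2e^{-c\eta^3n^\delta}$, and $\eta^3n^\delta=n^{\delta/4}$.

We have $|J_l|/n\leq2\eta$ and $\|Su^l\|\leq\|Su\|+\sqrt2\|u\one_{J_l}\|_n$. Averaging~\eqref{eq:block} with weights $|J_l|/n$ and using Minkowski's inequality gives
\begin{equation}\label{eq:Q}
\frac1n\sum_l\sum_{j\in J_l}|Su^l(x_j)|^2\leq\|Su\|^2_{\Lp2(\mu)}+C\sqrt\eta\,\|u\|_n^2.
\end{equation}

\emph{Step 3: the potential.} If $i$ and $j$ lie in different blocks, set
\[ \tilde P_{ij}=\frac{1-\eta}n\,\one_A(x_i)\one_B(x_j)K(x_i,x_j), \]
and otherwise set $\tilde P_{ij}=0$. On $\cG_n$ we have $\tilde P_{ij}\leq P_{ij}$, by (a). Define $V_i=\eps^{-2}(1-\sum_j\tilde P_{ij})$ on $\cG_n$, and $V=0$ elsewhere. The variable $\frac1n\sum_{i,j}\tilde P_{ij}$ is at most $M$, and its mean is at least $(1-3\eta)\pi(A\times B)\geq1-C\eta$. Hence $\bbE\langle V,1\rangle_n\leq C\eta/\eps^2\to0$.

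On $\cG_n$, we replace $P$ by $\tilde P$, expand the square and minimize each summand over $u_j$:
\begin{align*}
\eps^2\langle(L_n+V)u,u\rangle_n&\geq\|u\|_n^2+\frac1n\sum_j\Big(u_j^2\sum_i\tilde P_{ij}-2u_j\sum_i\tilde P_{ij}u_i\Big)\\
&\geq\|u\|_n^2-\frac1n\sum_{j:\,x_j\in B}\frac{\big(\sum_i\tilde P_{ij}u_i\big)^2}{\sum_i\tilde P_{ij}}\\
&\geq(1-C\sqrt\eta)\|u\|_n^2-\|Su\|^2_{\Lp2(\mu)}.
\end{align*}
The last line uses~\eqref{eq:col} and~\eqref{eq:Q}. Now (b) follows from~\eqref{eq:S} and the min--max principle.

\emph{Step 4: smooth functions.} On $\cG_n$, replacing $P$ by $\tilde P$ changes $\cE_n(f)$ by at most $4\|f\|_\infty^2\langle V,1\rangle_n$. The resulting sum has mean $\eps^{-2}\int|f(x)-f(y)|^2\dd\pi+O(\eta/\eps^2)$. Terms with disjoint indices are independent, and $\bbE[\one_A(x_1)K(x_1,x_2)^2]\leq M$. So the variance is at most $CM/(n\eps^4)\to0$.
\end{proof}

\subsection{Continuum Localization}

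\begin{proposition}\label{prop:loc}
Under Assumptions~\ref{a:X}--\ref{a:W}:
\begin{enumerate}
\item[(i)] $\sigma_k^\eps\geq\frac14\min\{\omega_k,\eps^{-2}\}-C$, with $C$ independent of $k$;
\item[(ii)] $\liminf_{\eps\to0}\sigma_k^\eps\geq\sigma_k$ for every $k$;
\item[(iii)] $\eps^{-2}\int|f(x)-f(y)|^2\dd\pi\to\cE(f)$ for every $f\in\cF$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the notation of Section~\ref{sub:tech}.

(i) Let $F^\gamma_\eps(v)=\eps^{-2}\min_g\bbE|v(\xi)-g(\zeta)|^2$. By Mehler's formula this form is diagonal in the Hermite basis. For the multi-index $(m_i)$, with $\omega=\sum_im_i/(2\lambda_i)$, its eigenvalue is
\[ \frac{1-\prod_i(r_i^2/\beta_i)^{m_i}}{\eps^2}\geq\frac{1-\prod_ir_i^{m_i}}{\eps^2}\geq\frac\omega{1+\eps^2\omega}\geq\frac12\min\{\omega,\eps^{-2}\}. \]
Let $\|u\|_{\Lp2(\mu)}=1$ and $v=\sqrt\rho\,u$, and let $g$ be optimal for $F_\eps(u)$. Put
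\[ Y=g(\zeta)\sqrt{\rho(\zeta)}\,\sqrt{\rho(\xi)/\bar\rho(\xi)}. \]
Then $\eps^2F_\eps(u)=\bbE|v(\xi)\sqrt\chi-Y|^2$ and $\bbE Y^2=\|g\|^2_{\Lp2(\nu)}\leq1$. By~\eqref{eq:chi}, $\bbE|v(\xi)(\sqrt\chi-1)|^2\leq C\eps^2$. Applying~\eqref{eq:ratio} conditionally on $\zeta$, with $f=\frac12\log(\rho/\bar\rho)$, gives $\bbE|Y-\bbE[Y\mid\zeta]|^2\leq C\eps^2$. We use $\bbE[Y\mid\zeta]$ as a competitor in $F_\eps^\gamma(v)$ and obtain
\begin{equation}\label{eq:coerc}
\frac12\sum_k\min\{\omega_k,\eps^{-2}\}\,\hat v_k^2\leq F_\eps^\gamma(v)\leq2F_\eps(u)+C,
\end{equation}
where $\hat v_k$ are the Hermite coefficients of $v$. The min--max principle gives (i).

(ii) Suppose that $\|u_\eps\|_{\Lp2(\mu)}=1$ and $F_\eps(u_\eps)$ is bounded. By~\eqref{eq:coerc}, a subsequence converges in $\Lp2(\mu)$ to some $u\in\Ho(\mu)$. We claim that along any such subsequence
\begin{equation}\label{eq:liminf}
\cE(u)\leq\liminf F_\eps(u_\eps).
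\end{equation}
Applying this to the linear combinations of orthonormal bases of nearly optimal $k$-dimensional subspaces proves (ii).

To prove the claim, let $\psi=\sum_{i\leq m}\psi_ie_i$ with $\psi_i\in\cF$, and define
\[ \nabla^*\psi=\sum_{i\leq m}\big(\lambda_i^{-1}x^{(i)}\psi_i-\partial_i\psi_i\big),\qquad\Psi=\sum_{i\leq m}\psi_i(\zeta)\,\frac{\xi^{(i)}-\bbE[\xi^{(i)}\mid\zeta]}{s_i}. \]
Then $\bbE[\Psi\mid\zeta]=0$. Gaussian integration by parts, conditionally on $\zeta$, gives $\bbE[f(\xi)\Psi]=\bbE\langle\nabla f(\xi),\psi(\zeta)\rangle$ for $f\in\cF$. Hence $\bbE[\Psi\mid\xi]=\nabla^*\psi_\eps(\xi)$, where $\psi_\eps(x)=\bbE[\psi(\zeta)\mid\xi=x]$. With $g_\eps$ optimal for $F_\eps(u_\eps)$, the Cauchy--Schwarz inequality gives
\[ \Big(\int_Xu_\eps\nabla^*\psi_\eps\dd\gamma\Big)^2=\big(\bbE[(u_\eps(\xi)-g_\eps(\zeta))\Psi]\big)^2\leq F_\eps(u_\eps)\;\bbE\frac{\eps^2\Psi^2}{\rho(\xi)\chi}. \]
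In every $\Lp q$, $q<\infty$, we have $\nabla^*\psi_\eps\to\nabla^*\psi$ and $\rho(\zeta)/(\rho(\xi)\chi)\to1$, while $\eps\Psi$ and $1/\rho(\zeta)$ stay bounded. Moreover, $\bbE[\eps^2\Psi^2\mid\zeta]=2\sum_{i\leq m}\psi_i(\zeta)^2\beta_i/r_i$ and $\beta_i/r_i\to1$. Therefore
\[ \Big(\int_X\langle\nabla u,\psi\rangle\dd\gamma\Big)^2\leq2\liminf F_\eps(u_\eps)\int_X\frac{\|\psi\|^2}\rho\dd\gamma. \]
Letting $\psi\to\rho\nabla u$ in $\Lp2(\rho^{-1}\gamma;X)$ gives~\eqref{eq:liminf}.

(iii) Write $\zeta^{(i)}=r_i\xi^{(i)}+\eps\sqrt{r_i/2}\,g_i$, with independent standard Gaussians $g_i$. For fixed $i$ we have $1-r_i=O(\eps^2)$. So $(f(\zeta)-f(\xi))/\eps\to2^{-1/2}\sum_i\partial_if(\xi)g_i$ in every $\Lp q$, $q<\infty$. Square this, multiply by $\rho(\xi)\chi$ and use~\eqref{eq:chi}.
\end{proof}

\subsection{Convergence of Heat Kernels}

For an $n\times n$ matrix $H$, let $|H|_1=\frac1n\sum_{i,j}|H_{ij}|$ and $|H|_2^2=\sum_{i,j}H_{ij}^2$. These are the $\Lp1$ and $\Lp2$ norms of the kernel $nH_{ij}$ under $\mu_n\otimes\mu_n$. In particular, $|H|_1\leq|H|_2$, and $|H|_2$ is the Hilbert--Schmidt norm.

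The matrix $e^{-tL_n}$ is symmetric and stochastic. Conditioning the walk on its first jump, with jumps from a vertex to itself included, gives
\begin{equation}\label{eq:jump}
(e^{-tL_n})_{ik}=e^{-t\theta_i/\eps^2}\one_{i=k}+\int_0^t\frac{e^{-s\theta_i/\eps^2}}{\eps^2}\sum_j(P_{ij}+P_{ji})\big(e^{-(t-s)L_n}\big)_{jk}\dd s.
\end{equation}
Recall that $\theta_i\geq1$.

\begin{proof}[Proof of Theorem~\ref{thm:llt}]
We work on $\cG_n$ and put $\tilde L=L_n+V$. By the Feynman--Kac formula, $0\leq e^{-t\tilde L}\leq e^{-tL_n}$ entrywise. Hence
\begin{equation}\label{eq:kill}
|e^{-tL_n}-e^{-t\tilde L}|_1=1-\langle e^{-t\tilde L}1,1\rangle_n\leq t\langle V,1\rangle_n=\op.
\end{equation}
Let $\ell=1/(8\eps^2)$. We split $e^{-t\tilde L}=H_t^{\rm lo}+H_t^{\rm hi}$ according to whether the eigenvalue of $\tilde L$ is at most $\ell$ or larger. Then $\|H_t^{\rm hi}\|\leq e^{-t\ell}$.

\emph{Step 1: low frequencies.} For large $n$, Propositions~\ref{prop:disc}(b) and~\ref{prop:loc}(i) show that $\sigma_k^n\leq\ell$ implies $\sigma_k^n\geq\omega_k/4-C$. So~\eqref{eq:trace}, Proposition~\ref{prop:loc}(ii) and the reverse Fatou lemma give
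\[ |H_t^{\rm lo}|_2^2\leq\sum_ke^{-2t\sigma_k}+o(1)=\|p_t\|^2+o(1). \]
In this step, norms of continuum kernels are taken in $\Lp2(\mu\otimes\mu)$.

Fix $\kappa>0$. Approximating sufficiently many of the $\varphi_k$ in $\Ho(\mu)$, we find $f_1,\dots,f_m\in\cF$, orthonormal in $\Lp2(\mu)$, such that
\[ g=\sum_{k\leq m}e^{-t\cE(f_k)}f_k\otimes f_k\qquad\text{satisfies}\qquad\|g-p_t\|\leq\kappa,\quad\|p_t\|^2-\|g\|^2\leq\kappa^2. \]
Let $H^g_{ij}=g(x_i,x_j)/n$. By the law of large numbers, $|H^g|_2^2\to\|g\|^2$. By Propositions~\ref{prop:disc} and~\ref{prop:loc}(iii), $\langle\tilde Lf_k,f_k\rangle_n=\cE(f_k)+\op$. Jensen's inequality for the spectral measure of $f_k$ then gives $\langle H_t^{\rm lo}f_k,f_k\rangle_n\geq e^{-t\cE(f_k)}-\op$. Thus $\mathrm{tr}(H_t^{\rm lo}H^g)\geq\|g\|^2-\op$. Expanding the square,
\begin{equation}\label{eq:lo}
|H_t^{\rm lo}-H^g|_2^2\leq\|p_t\|^2-\|g\|^2+\op\leq\kappa^2+\op.
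\end{equation}

\emph{Step 2: high frequencies.} Write $e^{-t\tilde L}=Y+Z$, where $Y_{ij}=\min\{(e^{-t\tilde L})_{ij},e^{t\ell}/n\}$. We first show that $|Z|_1=\op$.

Split $P=P'+P''$, where $P''$ consists of the rows with $d_i<2e^{-t\ell}$. Then $P'_{ij}\leq e^{t\ell}/(2n)$. The columns of $e^{-sL_n}$ sum to one, so $P'$ contributes at most $e^{t\ell}/n$ to~\eqref{eq:jump}. Summing the remaining terms of~\eqref{eq:jump} over $i$ and $k$ gives
\[ |Z|_1\leq e^{-t/\eps^2}+\frac2n\#\{i:d_i<2e^{-t\ell}\}. \]
For every $x\in X$,
\[ e^{t\ell}d(x)\geq e^{t/(16\eps^2)}\mu\big(\{y:\|y-x\|^2\leq t/16\}\big)\to\infty. \]
Since $d_i\geq d(x_i)/2$ for $x_i\in A$ and $\mu(A^c)\to0$, it follows that $|Z|_1=\op$.

Now decompose
\[ H_{2t}^{\rm hi}=e^{-t\tilde L}H_t^{\rm hi}=YH_t^{\rm hi}+Z(e^{-t\tilde L}-H^g)-Z(H_t^{\rm lo}-H^g). \]
We have $|Y|_2^2\leq e^{t\ell}$. Also $\|Z\|\leq1$, since $Z$ is nonnegative with row and column sums at most one. Therefore
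\[ |H_{2t}^{\rm hi}|_1\leq e^{-t\ell/2}+(1+\|g\|_\infty)|Z|_1+|H_t^{\rm lo}-H^g|_2\leq\kappa+\op. \]
As $\kappa$ and $t$ are arbitrary, $|H_t^{\rm hi}|_1=\op$ for every $t>0$.

\emph{Step 3: conclusion.} By~\eqref{eq:kill}, \eqref{eq:lo} and Step 2, $|e^{-tL_n}-H^g|_1\leq\kappa+\op$. The left side never exceeds $1+\|g\|_\infty$. Taking expectations and using exchangeability,
\[ \limsup_{n\to\infty}\bbE|p_t^n(x_1,x_2)-p_t(x_1,x_2)|\leq\kappa+\|g-p_t\|\leq2\kappa. \]
This proves the convergence of $p_t^n$. Exchangeability also gives
\begin{equation}\label{eq:exch}
\bbE p_t^n(x_1,x_2)=\frac n{n-1}\big(1-\bbE(e^{-tL_n})_{11}\big)\leq2,
\end{equation}
so the convergence of $G_\tau^n$ follows by dominated convergence in $t$.

\emph{Step 4: below the threshold.} Since $nd_j\geq1$ for all $j$, the walk moves from $x_1$ to another vertex at rate at most $2\eps^{-2}\sum_{j\neq1}W_{1j}$. Given $x_1$, this bound has mean at most $2nd(x_1)/\eps^2$. If $\liminf\Lambda(\eps_n)/\log n>1$, the rate is therefore $\op$, by Lemma~\ref{lem:deg}. So $(e^{-tL_n})_{11}\to1$ in probability, and~\eqref{eq:exch} finishes the proof.
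\end{proof}

\section{Asymptotics of Minimizers}\label{sec:min}

Assumptions~\ref{a:X}--\ref{a:eps} are in force throughout this section. All weights are positive, so each constrained minimizer is unique and is bounded by $\max_k|y_k|$. By exchangeability, $\bbE\theta_k=2$. By Theorem~\ref{thm:llt} and~\eqref{eq:exch}, $\bbE(e^{-tL_n})_{11}\to0$. Hence the labeled vertices, including $x_k$ itself, contribute $o(1)$ to the expected $\Lp1(\mu_n)$ norm of $p_t^n(x_k,\cdot)$.

\subsection{Reweighted Laplace Learning}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Write $G^n_{kl}=G_\tau^n(x_k,x_l)$. For $b\in\bbR^N$, let $v=\sum_kb_kG_\tau^n(x_k,\cdot)$ and $u=v/\Gamma_n$. Then $\Gamma_n(x_i)\Gamma_n(x_j)(u_i-u_j)=\Gamma_n(x_j)v_i-\Gamma_n(x_i)v_j$. Since $(L_n+\tau)G_\tau^n(x_k,\cdot)=n\one_{x_k}$, the bilinear form of $\cJ_n$ satisfies
\begin{equation}\label{eq:ddoob}
\cJ_n(u,\phi)=\langle\Gamma_nL_nv-vL_n\Gamma_n,\phi\rangle_n=\sum_{k<l}G^n_{kl}(b_k-b_l)\big(\phi(x_k)-\phi(x_l)\big).
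\end{equation}
So $u$ minimizes $\cJ_n$ among the functions that agree with it at $x_1,\dots,x_N$. Its values there are $\mathsf Mb$, where $\mathsf M_{kl}=G^n_{kl}/\Gamma_n(x_k)$.

By~\eqref{eq:jump}, $G^n_{kk}\geq n/(\tau+\theta_k/\eps^2)$, which tends to infinity in probability. By Theorem~\ref{thm:llt}, the off-diagonal entries $G^n_{kl}$ have finite limits. Hence $\mathsf M\to\Id$ in probability. With probability tending to one, $u_n^*$ is therefore the function $u$ given by $b=\mathsf M^{-1}y=y+\op$.

Taking $\phi=u_n^*$ in~\eqref{eq:ddoob} and using Theorem~\ref{thm:wp} gives $\cJ_n(u_n^*)\to\cJ(u^*)$. Theorem~\ref{thm:llt} and $G_\tau>0$ give $u_n^*(x_{N+1})\to u^*(x_{N+1})$ in probability. Both functions are bounded and the unlabeled points are exchangeable, so $\bbE\|u_n^*-u^*\|_n^2\to0$.
\end{proof}

\subsection{Poisson Learning and Laplace Learning}

We have no lower bound for the spectral gap of $L_n$ itself, because the sample contains outliers. The following weak Poincar\'e inequality takes its place.

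\begin{lemma}\label{lem:poinc}
Uniformly over $|u|\leq1$, we have $\|u-\langle u,1\rangle_n\|_n^2\leq C\cE_n(u)+\op$.
\end{lemma}

\begin{proof}
Let $u_0=u-\langle u,1\rangle_n\neq0$. The Rayleigh quotients of $L_n+V$ at the orthogonal vectors $1$ and $u_0$ sum to at least $\sigma_1^n+\sigma_2^n$. On $\cG_n$, for large $n$, this is at least $\sigma_2/2$. Hence $(\sigma_2/2-\langle V,1\rangle_n)\|u_0\|_n^2\leq\cE_n(u)+4\langle V,1\rangle_n$.
\end{proof}

\begin{lemma}\label{lem:pois}
Let $b_1,\dots,b_N$ be random coefficients, depending on $n$, that are bounded in probability and sum to zero. If $L_nw=n\sum_kb_k\one_{x_k}$, then $w-c_n\simeq\sum_kb_kG_0(x_k,\cdot)$ for some random constants $c_n$.
\end{lemma}

\begin{proof}
Fix $t_0\geq1$ and let $z=e^{-t_0L_n}w$. Then
\[ w=z+\sum_kb_k\int_0^{t_0}\big(p_t^n(x_k,\cdot)-1\big)\dd t,\qquad L_nz=\sum_kb_k\big(p_{t_0}^n(x_k,\cdot)-1\big). \]
For $t\geq1$ we have $\|p_t-1\|_{\Lp2(\mu\otimes\mu)}\leq Ce^{-\sigma_2t}$. By Theorem~\ref{thm:llt}, the upper limits of
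\[ \bbE\,\frac1n\sum_{i>N}\Big|\int_0^{t_0}\big(p_t^n(x_k,x_i)-1\big)\dd t-G_0(x_k,x_i)\Big|\qquad\text{and}\qquad\bbE\|p_{t_0}^n(x_k,\cdot)-1\|_{\Lp1(\mu_n)} \]
are both at most $Ce^{-\sigma_2t_0}$.

It remains to show that $z$ is nearly constant in measure. Let $a$ be a median of $z$ under $\mu_n$, and let $\bar z$ be the truncation of $z-a$ to $[-1,1]$. Truncation is monotone and $1$-Lipschitz, so $\cE_n(\bar z)\leq\langle L_nz,\bar z\rangle_n\leq\|L_nz\|_{\Lp1(\mu_n)}$. Since zero is a median of $\bar z$, its second moment is at most twice its variance. Lemma~\ref{lem:poinc} gives
\[ \|\bar z\|_n^2\leq C\|L_nz\|_{\Lp1(\mu_n)}+\op. \]
Letting $n\to\infty$ and then $t_0\to\infty$, we conclude that
\[ \min_{c\in\bbR}\ \frac1n\sum_{i>N}\min\Big\{1,\Big|w(x_i)-c-\sum_kb_kG_0(x_k,x_i)\Big|\Big\}=\op.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)--(iv)]
Part (ii) is Lemma~\ref{lem:pois} with $b_k=y_k-\bar y$.

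(iii) The Euler--Lagrange equation reads $L_nu_n=\eps^{-2}\sum_kb_k\one_{x_k}$, where $\sum_kb_k=0$ and $|b_k|\leq C\theta_k$. We must identify the $b_k$. Since $\cE_n(u_n)=(n\eps^2)^{-1}\sum_kb_ky_k=\op$, Lemma~\ref{lem:poinc} gives $\|u_n-a_n\|_n=\op$, where $a_n=\langle u_n,1\rangle_n$. Evaluating $u_n-e^{-L_n}u_n=\int_0^1e^{-tL_n}L_nu_n\dd t$ at $x_k$ gives
\begin{equation}\label{eq:flux}
y_k-(e^{-L_n}u_n)(x_k)=\sum_{l\leq N}\frac{b_l}{\eps^2}\int_0^1(e^{-tL_n})_{kl}\dd t.
\end{equation}

For the left side, note that for every $s>0$,
\[ |(e^{-L_n}u_n)(x_k)-a_n|\leq s\|u_n-a_n\|_n+C\big\|(p_1^n(x_k,\cdot)-s)_+\big\|_{\Lp1(\mu_n)}. \]
The mean of the last norm tends to $\|(p_1-s)_+\|_{\Lp1(\mu\otimes\mu)}$, which is small for large $s$. So the left side of~\eqref{eq:flux} is $y_k-a_n+\op$.

On the right side, the terms with $l\neq k$ are $\op$, because $\bbE(e^{-tL_n})_{kl}\leq1/(n-1)$. For $l=k$ we use~\eqref{eq:jump}. On $\cG_n\cap\{x_k\in A\}$,
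\[ 0\leq(e^{-tL_n})_{kk}-e^{-t\theta_k/\eps^2}\leq\max_j(P_{kj}+P_{jk})\leq4n^{-\delta}+\sum_{j:\,x_j\notin A}P_{jk}. \]
By exchangeability, the last sum has mean $\mu(A^c)\leq n^{-\delta}$. Since $n^{-\delta}/\eps^2\to0$, the right side of~\eqref{eq:flux} is $b_k/\theta_k+\op$.

Thus $b_k=\theta_k(y_k-a_n)+\op$. Summing over $k$ gives $a_n=\bar y_n+\op$. Lemma~\ref{lem:pois}, applied to $w=n\eps^2u_n$, gives the expansion. Since $n\eps^2\to\infty$, the expansion implies $u_n\simeq c_n$, and so $c_n=a_n+\op$.

(iv) The Hellinger affinity between $\gamma$ and the law of $\zeta$ is $\prod_i(2\sqrt{\beta_i}/(1+\beta_i))^{1/2}$. It tends to zero, because $\beta_i$ is bounded away from $1$ when $\eps^2\leq\lambda_i\leq C_0\eps^2$. So there are Borel sets $E_n$ with $\gamma(E_n^c)+\bbP(\zeta\in E_n)\to0$. By the Cauchy--Schwarz inequality, $\mu(E_n^c)+\nu(E_n)\to0$. On $\cG_n$,
\[ 0\leq\theta_k-1\leq2n^{-\delta}+\sum_{j:\,x_j\notin A}P_{jk}+\frac2n\sum_{j\neq k}K(x_j,x_k). \]
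The last term, multiplied by $\one_{E_n}(x_k)$, has mean at most $2\nu(E_n)$. Hence $\theta_k=1+\op$.
\end{proof}

\subsection{The Unnormalized Energy}

\begin{proof}[Proof of Proposition~\ref{prop:un}]
We write $O_*$ for a quantity whose modulus is at most $n^{-c}$, for some $c>0$, with probability tending to one. Let $m=\lceil\eps^{-2}\log^2n\rceil=n^{o(1)}$. We first show that the rows $1,\dots,N+1$ of $P^m$ agree up to $O_*$ in total variation.

Let $P_A$ be the restriction of $P$ to the vertices in $A$. The kernel $W$ is positive definite, so $W(x,y)=\langle\phi(x),\phi(y)\rangle$ for unit vectors $\phi(x)$ in a separable Hilbert space. The matrix $P_A$ is conjugate, by $\mathrm{diag}(\sqrt{d_i})$, to the Gram matrix of the vectors $\phi(x_i)/\sqrt{nd_i}$. The operator $\int d^{-1}\phi\otimes\phi\dd\gamma$ has the same nonzero eigenvalues as the Mehler operator $f\mapsto\bbE[f(\zeta)\mid\xi]$ on $\Lp2(d\cdot\gamma)$, namely $\prod_ir_i^{m_i}$.

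Apply Lemma~\ref{lem:bern} to $\one_A\phi/\sqrt d$, and use Proposition~\ref{prop:disc}(a). With probability tending to one, the second eigenvalue of $P_A$ is at most $r_1+C\eta\leq1-c\eps^2$. Since $1/n\leq d_i\leq1$, the matrix $P_A^m$ is then within $n^{-2}$, entrywise, of a nonnegative matrix of rank one.

It remains to see that these rows of $P_A^m$ have sum $1-O_*$. Let $\zeta_0\sim\gamma$ and $\zeta_{j+1}\sim\cN(R\zeta_j,\eps^2R/2)$. Each $\zeta_j$ has independent centered Gaussian coordinates with variances at most $\lambda_i$. By~\eqref{eq:dgamma}, $\bbP(\zeta_j\notin A)\leq\gamma(A^c)$. On $\cG_n$ we bound a row sum below by keeping only self-avoiding paths in $A$ and using $P_{ij}\geq(1-\eta)K(x_i,x_j)/n$. This lower bound has mean at least
\[ (1-\eta)^m(1-m/n)^m\big(1-(m+1)n^{-\delta}\big)\geq1-n^{-c}. \]
It never exceeds $M^m$, and $M^m\bbP(\cG_n^c)\leq1/n$ for large $n$. Since row sums are at most one, they equal $1-O_*$. As $P^m\geq P_A^m$ entrywise, the claim follows.

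Now $(\Id-P)\hat u_n=\sum_kb_k\one_{x_k}$, where $b_k=I_k/(nd_k)$ is bounded and $\sum_kd_kb_k=0$. Hence
\[ \hat u_n=P^m\hat u_n+\sum_kb_k\sum_{j=0}^{m-1}P^j\one_{x_k}. \]
For $i\neq k$ we have $\bbE(P^j)_{ik}\leq1/(n-1)$. Since $P$ is reversible with spectrum in $[0,1]$, we also have $(P^j)_{kk}\leq P_{kk}=O_*$ for $j\geq1$. So there is a random constant $a$ with $\hat u_n(x_{N+1})=a+O_*$ and $y_k=a+b_k+O_*$. Using $\sum_kd_kb_k=0$, we find
\[ \hat u_n(x_{N+1})=\hat y+O_*,\qquad I_k=nd_k(y_k-\hat y+O_*),\qquad\hat y=\frac{\sum_kd_ky_k}{\sum_kd_k}. \]

By~\eqref{eq:dgamma} and the central limit theorem, $\log(d(x_k)/d(x_l))$ is asymptotically Gaussian for $k\neq l$. Its variance $\sum_ir_i^2$ tends to infinity and is at most $\log n$. Hence $|\log(d_k/d_l)|$ tends to infinity in probability and is $o(\log n)$ in probability. It follows that $\hat y-y_{k_1}=O(d_{k_2}/d_{k_1})=\op$. Exchangeability and boundedness now give the first assertion.

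For the second, $|I_{k_2}|\geq cnd_{k_2}$ with probability tending to one, and each error $nd_kO_*$ is $nd_{k_2}\op$. Let $k\neq k_1,k_2$. If $y_k\neq y_{k_1}$, then $d_k=d_{k_2}\op$. If $y_k=y_{k_1}$, then $d_k|y_k-\hat y|\leq Cd_{k_2}d_k/d_{k_1}=d_{k_2}\op$. In both cases $I_k/I_{k_2}=\op$.
\end{proof}

\section{Conclusions}\label{sec:conc}

Finitely many labels can be propagated in infinite dimensions by solving linear equations. The continuum problem is well posed for every fractional norm in which the data lie at finite distance from one another, and for every log-Lipschitz density. The graph solutions converge whenever $\eps\to0$ and $\log n$ exceeds $\Lambda(\eps)$ by a fixed factor greater than one.

Some questions remain. Our convergence statements carry no rates, and parts (ii) and (iii) of Theorem~\ref{thm:main} hold in measure and up to an additive constant. We have shown that the bandwidth condition is sharp for heat kernels and Green's functions. We have not described the window $\Lambda(\eps_n)\sim\log n$, or the minimizers at smaller bandwidths. Finally, the proofs use the Gaussian form of the weights through the conjugacy relation, so compactly supported kernels would need a different argument.

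\end{document}
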